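\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\DAL}{\ensuremath{\mathsf{DAL}}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\FF}{\mathsf{F}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\UU}{\mathsf{U}}
\newcommand{\ba}{\mathsf{a}}
\newcommand{\Act}{\mathsf{Act}_0}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\liff}{\leftrightarrow}
\newcommand{\aimp}{\mathbin{\Rightarrow}}
\newcommand{\aiff}{\mathbin{\Leftrightarrow}}

\title{Deontic Action Logic: Completeness by Truth Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Segerberg's logic \DAL{} deals with permission, prohibition, and equality of actions. Areces, Cassano, Castro, and Fervari algebraized it by a Lindenbaum--Tarski construction, and related their algebras to Segerberg's models through Stone's theorem. We give a shorter proof that uses neither. Equality can be eliminated, and what remains is propositional logic over independent letters. A falsifying row of a truth table is then a finite countermodel, which gives completeness for algebras, concrete algebras, and models at once. Soundness fails for the algebras as printed in their paper. We prove it under two further equations, and show that these are necessary. The method also covers the variants with Boolean actions, including the one with intuitionistic formulas. For the two variants with Heyting actions, our soundness proof applies and completeness is obtained by the usual quotient.

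\medskip\noindent
\textbf{Keywords:} Deontic Action Logic, Algebraic Logic, Normal Forms.
\end{abstract}

\section{Introduction}

In von Wright's first deontic system~\cite{vW}, the things that are permitted or forbidden are actions. Segerberg's \DAL~\cite{Seg} develops this view. Its actions form a Boolean algebra, and its atomic formulas say that an action is permitted, that it is forbidden, or that two actions are equal. Segerberg proved completeness by means of a Lindenbaum--Tarski algebra with two ideals (see the account in~\cite[Sec.~3.3]{CCFA19}).

Areces, Cassano, Castro, and Fervari~\cite{ACCF}, continuing~\cite{CCFA21}, interpret \DAL{} in two-sorted \emph{deontic action algebras}. Their main result is soundness and completeness for these algebras (Thms.~6 and~9), which they extend to concrete algebras and to Segerberg's models (Thms.~11 and~14). The proof forms a quotient of the two-sorted term algebra, represents both sorts as fields of sets by Stone's theorem, and then translates between concrete algebras and models. The following example suggests a more direct route.

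\begin{example}
With a single basic action $\ba$, there are two ways to act: $\ba$ and $\bar\ba$. Write $p_1,f_1$ for $\PP(\ba),\FF(\ba)$, and $p_0,f_0$ for $\PP(\bar\ba),\FF(\bar\ba)$. In \DAL, an action is impossible exactly when it is both permitted and forbidden. So $\ba=1$ says $p_0\land f_0$, and the formula $(\ba=1\land\PP(\ba))\to\PP(1)$ becomes the propositional tautology $(p_0\land f_0\land p_1)\to(p_0\land p_1)$.
\end{example}

\noindent\textbf{Proposal.}
We treat every formula in this way, with two letters for each minterm of its basic actions. The four pairs of truth values of these letters describe a minterm that is only permitted, only forbidden, unregulated, or impossible. Every choice of pairs is realized by a model. Hence we never have to make an assignment consistent with the theorems, which is the job usually done by a quotient or a maximal consistent set.

Expanding actions into minterms is an old idea. Von Wright~\cite{vW} combined it with truth tables to decide his system, which has no equality. Castro and Maibaum use atoms of the algebra of actions in canonical models and tableaux for a related logic~\cite{CM09,CM14}, and Trypuz and Kulicki use them for extensions of \DAL~\cite{TK}. In~\cite{CM14}, atoms are taken modulo the equations on a branch, and a clash between permission and prohibition produces a further equation. We go the other way and replace every equation by such a clash, so that no equations remain.

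\medskip\noindent\textbf{Contributions.}
We derive all three completeness statements for \DAL{} from two short propositions. The only outside facts used are the disjunctive normal form and the completeness of classical propositional logic. The proof is finite and explicit.

We also correct the statement. The definition of deontic action algebra in~\cite{ACCF} does not make equality symmetric, so soundness is false as printed. We add two equations and prove that they select exactly the algebras for which soundness holds. Completeness for this smaller class implies completeness as stated in~\cite{ACCF}. With the same correction we obtain the results of~\cite{ACCF} on soundness and completeness of the variants of \DAL. For the two variants with Heyting actions we claim no simplification of the completeness argument.

\medskip\noindent\textbf{Structure of the Paper.}
Sec.~\ref{sec:dal} recalls the logic. Sec.~\ref{sec:main} proves the main theorem. Sec.~\ref{sec:other} treats the variants, and Sec.~\ref{sec:final} records two consequences.

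\section{Deontic Action Logic}\label{sec:dal}

\paragraph{Language.}
Let $\Act=\{\ba_1,\ba_2,\dots\}$ be the set of basic actions. Actions and formulas are given by
\begin{align*}
\alpha,\beta &::= \ba_i \mid \alpha\sqcup\beta \mid \alpha\sqcap\beta \mid \bar\alpha \mid 0 \mid 1,\\
\varphi,\psi &::= \alpha=\beta \mid \PP(\alpha) \mid \FF(\alpha) \mid \varphi\lor\psi \mid \varphi\land\psi \mid \lnot\varphi \mid \bot \mid \top .
\end{align*}
The connectives $\to$ and $\liff$ are the usual abbreviations. On actions, $\alpha\aimp\beta$ stands for $\bar\alpha\sqcup\beta$, and $\alpha\aiff\beta$ for $(\alpha\aimp\beta)\sqcap(\beta\aimp\alpha)$. The symmetric difference $\alpha\sd\beta$ is the complement of $\alpha\aiff\beta$. An empty join of actions is $0$, and an empty conjunction is $\top$.

\paragraph{Semantics.}
A \emph{deontic action model} $\langle X,P,F\rangle$ is a set $X$, possibly empty, with two disjoint subsets $P$ and $F$. A valuation $v:\Act\to 2^X$ extends to all actions through the Boolean operations of $2^X$. The formulas $\alpha=\beta$, $\PP(\alpha)$, and $\FF(\alpha)$ are true under $v$ when $v(\alpha)=v(\beta)$, $v(\alpha)\subseteq P$, and $v(\alpha)\subseteq F$, respectively. The connectives are classical.

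\paragraph{Axiomatization.}
The only rule is modus ponens. The axioms are a complete set of schemes for classical propositional logic, all instances of the equational axioms of Boolean algebras for actions, and
\[
\begin{array}{ll@{\qquad}ll}
\text{E1.} & \alpha=\alpha & \text{D1.} & \PP(\alpha\sqcup\beta)\liff(\PP(\alpha)\land\PP(\beta))\\
\text{E2.} & (\alpha=\beta\land\varphi)\to\varphi_\alpha^\beta & \text{D2.} & \FF(\alpha\sqcup\beta)\liff(\FF(\alpha)\land\FF(\beta))\\
&& \text{D3.} & (\PP(\alpha)\land\FF(\alpha))\liff(\alpha=0).
\end{array}
\]
Here $\varphi_\alpha^\beta$ results from $\varphi$ by replacing some occurrences of $\alpha$ with $\beta$. We write $\vdash\varphi$ when $\varphi$ is a theorem.\footnote{For the propositional axioms and the meaning of $\varphi_\alpha^\beta$ we follow~\cite[Def.~2.8]{CCFA19}. In~\cite[Fig.~3]{ACCF}, classical logic is represented by a list of biconditionals. That list cannot be meant literally, since modus ponens would never apply: the only axioms that are implications would be the instances of E2, and no axiom would have the form $\alpha=\beta\land\varphi$.}

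E1 and E2 yield symmetry, transitivity, and replacement of equals. So ordinary equational reasoning is available, also under hypotheses. In particular,
\begin{align}
&\vdash (\alpha=\beta)\liff(\alpha\aiff\beta=1), \tag{T1}\\
&\vdash (\alpha\sqcap\beta=1)\liff(\alpha=1\land\beta=1). \tag{T2}
\end{align}
The two directions of T1 follow by replacement in the identities $\alpha\aiff\alpha=1$ and $\alpha\sqcap(\alpha\aiff\beta)=\beta\sqcap(\alpha\aiff\beta)$. For T2, the hypothesis $\alpha\sqcap\beta=1$ gives $\alpha=\alpha\sqcup(\alpha\sqcap\beta)=\alpha\sqcup1=1$, and likewise $\beta=1$. The converse follows from $1\sqcap1=1$.

\section{Deontic Action Logic via Truth Tables}\label{sec:main}

\subsection{Basic Definitions (and a Correction)}

\begin{definition}[{\cite[Def.~14]{ACCF}}]\label{def:alg}
A \emph{deontic action algebra} consists of Boolean algebras $\mathbf A$ (of actions) and $\mathbf B$ (of formulas), with maps $\EE:A^2\to B$ and $\PP,\FF:A\to B$ such that
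\[
\begin{array}{ll@{\qquad}ll}
1. & \PP(a\sqcup b)=\PP(a)\land\PP(b) & 4. & \EE(a,b)\land\PP(a)\le\PP(b)\\
2. & \FF(a\sqcup b)=\FF(a)\land\FF(b) & 5. & \EE(a,b)\land\FF(a)\le\FF(b)\\
3. & \PP(a)\land\FF(a)=\EE(a,0) & 6. & a=b \text{ iff } \EE(a,b)=\top.
\end{array}
\]
It is \emph{concrete} if $\mathbf A$ and $\mathbf B$ are fields of sets. An \emph{interpretation} $h$ is a map $\Act\to A$, extended homomorphically to actions and formulas, with $\EE$ interpreting $=$. A formula $\varphi$ is \emph{valid} in the algebra if $h(\varphi)=\top$ for every $h$.
\end{definition}

These conditions do not ensure that E2 is valid.

\begin{example}\label{ex:counter}
Let $A=\{0,1\}$, and let $B=\{\bot,u,\lnot u,\top\}$ have four elements. Put
\[
\PP(0)=\PP(1)=\FF(0)=\EE(0,0)=\EE(1,1)=\top,\qquad \FF(1)=\EE(1,0)=u,\qquad \EE(0,1)=\bot .
\]
Conditions 1--4 and 6 hold by inspection. Condition 5 could fail only for $a=0$ and $b=1$, where its left side is $\bot$. However, the instance $(1=0\land 1=1)\to 0=1$ of E2 has the value $\lnot u\ne\top$.
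\end{example}

Thus \cite[Thm.~6]{ACCF} needs a further hypothesis. We add the algebraic forms of T1 and T2.

\begin{definition}
A deontic action algebra is \emph{coherent} if it satisfies
\[
7.\ \ \EE(a,b)=\EE(a\aiff b,1)\qquad\qquad 8.\ \ \EE(a\sqcap b,1)=\EE(a,1)\land\EE(b,1).
\]
\end{definition}

\begin{example}\label{ex:model}
Given a model $\langle X,P,F\rangle$, let $\mathbf A=2^X$, and let $\mathbf B$ be a two-element field of sets. Let $\EE(a,b)$, $\PP(a)$, and $\FF(a)$ be the truth values of $a=b$, $a\subseteq P$, and $a\subseteq F$. Condition 3 holds because $P\cap F=\emptyset$, and the other seven are evident. So this algebra is concrete and coherent. Its interpretations are the valuations on the model, and they send each formula to its truth value.
\end{example}

\subsection{Soundness}

Say that two elements of a Boolean algebra \emph{agree under} $d$ if they have the same meet with $d$. All the operations preserve this relation, and $c,c'$ agree under $d$ iff $d\le c\aiff c'$.

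\begin{proposition}[Soundness]\label{prop:sound}
All theorems of \DAL{} are valid in a deontic action algebra if and only if it is coherent.
\end{proposition}

\begin{proof}
Validity of T1 and T2, for two distinct basic actions, gives conditions 7 and 8.

Conversely, take a coherent algebra and an interpretation $h$. The propositional axioms have the value $\top$, and modus ponens preserves this value. The action axioms and E1 are valid by condition 6, and D1--D3 by conditions 1--3.

For E2, put $\UU(a)=\EE(a,1)$, $d=h(\alpha)\aiff h(\beta)$, and $e=\UU(d)=h(\alpha=\beta)$. By condition 8, $\UU$ preserves meets and is therefore monotone. If $c,c'$ agree under $d$, then
\[
e\land\UU(c)=\UU(d\sqcap c)=e\land\UU(c'),\qquad e\le\UU(c\aiff c')=\EE(c,c')=\EE(c',c).
\]
With conditions 4 and 5, this shows that each of $\UU,\PP,\FF$ turns agreement under $d$ into agreement under $e$. By condition 7, so does $\EE$. Since $h(\alpha)$ and $h(\beta)$ agree under $d$, induction on actions and formulas shows that $h(\varphi)$ and $h(\varphi_\alpha^\beta)$ agree under $e$. Hence $e\land h(\varphi)\le h(\varphi_\alpha^\beta)$.
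\end{proof}

\subsection{Completeness for Algebras and Models}

Fix $n\ge1$, and consider actions and formulas over $\ba_1,\dots,\ba_n$. For $x\in\{0,1\}^n$, the \emph{minterm} $m_x$ is the meet of the $\ba_i$ with $x_i=1$ and the $\bar\ba_i$ with $x_i=0$. Let $|\alpha|\subseteq\{0,1\}^n$ be the set of points at which the Boolean term $\alpha$ evaluates to $1$. The disjunctive normal form theorem says that the axioms of Boolean algebras yield, by equational reasoning,
\begin{equation}\label{eq:dnf}
\alpha=\bigsqcup_{x\in|\alpha|}m_x .
\end{equation}

\begin{definition}
Take new propositional letters $p_x,f_x$ for $x\in\{0,1\}^n$. The translation $\varphi\mapsto\varphi^*$ commutes with the connectives, and
\[
\PP(\alpha)^*=\bigwedge_{x\in|\alpha|}p_x,\qquad
\FF(\alpha)^*=\bigwedge_{x\in|\alpha|}f_x,\qquad
(\alpha=\beta)^*=\bigwedge_{x\in|\alpha\sd\beta|}(p_x\land f_x).
\]
\end{definition}

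\begin{proposition}[Normal form]\label{prop:nf}
Every formula $\varphi$ is provably equivalent to the result of substituting $\PP(m_x)$ for $p_x$ and $\FF(m_x)$ for $f_x$ in $\varphi^*$.
\end{proposition}

\begin{proof}
It suffices to treat atomic formulas. By \eqref{eq:dnf}, E2, and D1, $\PP(\alpha)$ is equivalent to $\bigwedge_{x\in|\alpha|}\PP(m_x)$. For $|\alpha|=\emptyset$ this uses $\vdash\PP(0)$, which follows from E1 and D3. The same argument, with D2, applies to $\FF(\alpha)$. Finally, taking complements in T1 shows that $\alpha=\beta$ is equivalent to $\alpha\sd\beta=0$. By D3 this is equivalent to $\PP(\alpha\sd\beta)\land\FF(\alpha\sd\beta)$, to which the first two cases apply.
\end{proof}

\begin{proposition}[Independence]\label{prop:ind}
For every truth assignment $w$ to the letters $p_x,f_x$, there are a model and a valuation under which each $\varphi$ over $\ba_1,\dots,\ba_n$ has the truth value $w(\varphi^*)$.
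\end{proposition}

\begin{proof}
Delete the points at which both letters are true:
\begin{gather*}
X=\{x\in\{0,1\}^n\mid w(p_x\land f_x)\ne\top\},\\
P=\{x\in X\mid w(p_x)=\top\},\qquad F=\{x\in X\mid w(f_x)=\top\}.
\end{gather*}
Then $P\cap F=\emptyset$. Put $v(\ba_i)=|\ba_i|\cap X$ for $i\le n$, and $v(\ba_i)=\emptyset$ for $i>n$. Thus $v(\alpha)=|\alpha|\cap X$. Since $p_x$ is true outside $X$, we have $v(\alpha)\subseteq P$ iff $p_x$ is true for all $x\in|\alpha|$. The same holds for $F$ and $f_x$. Also, $v(\alpha)=v(\beta)$ iff $|\alpha\sd\beta|$ misses $X$, that is, iff $p_x\land f_x$ is true for all $x\in|\alpha\sd\beta|$. This proves the claim for atomic formulas, and hence for all formulas.
\end{proof}

The main theorem now follows.

\begin{theorem}[Soundness and completeness]\label{thm:main}
For a formula $\varphi$ of \DAL{} over $\ba_1,\dots,\ba_n$, the following are equivalent:
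\begin{enumerate}
\item[(a)] $\varphi$ is a theorem of \DAL;
\item[(b)] $\varphi$ is valid in all coherent deontic action algebras;
\item[(c)] $\varphi$ is valid in all concrete coherent deontic action algebras;
\item[(d)] $\varphi$ is true in all deontic action models under all valuations;
\item[(e)] $\varphi^*$ is a propositional tautology.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) implies (b) by Prop.~\ref{prop:sound}, and (b) trivially implies (c). By Ex.~\ref{ex:model}, (c) implies (d), and by Prop.~\ref{prop:ind}, (d) implies (e). Substitution instances of propositional tautologies are theorems, so (e) implies (a) by Prop.~\ref{prop:nf}.
\end{proof}

In particular, a formula valid in all the algebras of Def.~\ref{def:alg} satisfies (b) and is a theorem. This is \cite[Thm.~9]{ACCF} as printed. The equivalence of (a) and (d) is Segerberg's theorem in the form of \cite[Thms.~2 and~14]{ACCF}.

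\section{Other Deontic Action Logics}\label{sec:other}

We turn to the variants in~\cite[Sec.~4]{ACCF}. The algebra of Ex.~\ref{ex:counter}, with every basic action sent to $1$, meets the conditions imposed there for each of them. So the correction is needed throughout.

\subsection{Previously Proposed Variants of \DAL}

The logics $\DAL(1),\dots,\DAL(5)$ of~\cite{TK}, as presented in~\cite{ACCF}, extend \DAL{} by the following sets of individual formulas. For $i\ge2$, the set $\Act=\{\ba_1,\dots,\ba_n\}$ is finite, which does not affect the proof of Thm.~\ref{thm:main}.
\begin{align*}
\Gamma_1&=\{\PP(\ba)\lor\FF(\ba)\mid\ba\in\Act\}, &
\Gamma_4&=\{\PP(m_x)\lor\FF(m_x)\mid x\in\{0,1\}^n\},\\
\Gamma_2&=\Gamma_1\cup\{\PP(m_{0\dots0})\lor\FF(m_{0\dots0})\}, &
\Gamma_5&=\Gamma_3\cup\Gamma_4,\\
\Gamma_3&=\Gamma_2\cup\{\ba_1\sqcup\dots\sqcup\ba_n=1\}.
\end{align*}
Their algebraic semantics imposes these formulas on generators of $\mathbf A$. Accordingly, call an interpretation $h$ \emph{$i$-admissible} if $h(\Act)$ generates $\mathbf A$ and $h$ sends every member of $\Gamma_i$ to $\top$.

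\begin{theorem}
A formula $\varphi$ is a theorem of $\DAL(i)$ iff $h(\varphi)=\top$ for every $i$-admissible interpretation $h$ in a coherent deontic action algebra.
\end{theorem}

\begin{proof}
Soundness follows from Prop.~\ref{prop:sound}, since modus ponens preserves the value $\top$. Conversely, let $\varphi$ be a non-theorem of $\DAL(i)$ over $\ba_1,\dots,\ba_n$, where these are all the basic actions if $i\ge2$. Let $\gamma$ be the conjunction of the members of $\Gamma_i$ over these symbols. Then $\nvdash\gamma\to\varphi$, so some assignment falsifies $(\gamma\to\varphi)^*$. The model of Prop.~\ref{prop:ind} makes $\gamma$ true and $\varphi$ false. Any remaining member of $\Gamma_i$ is true because its basic action denotes $\emptyset$. The sets $v(\ba_j)$ generate $2^X$, since $v(m_x)=\{x\}$ for $x\in X$. Now apply Ex.~\ref{ex:model}.
\end{proof}

\subsection{Propositions and Heyting Algebras}

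The remaining four logics add proposition symbols as atomic formulas, which an interpretation sends to arbitrary elements of $B$. They differ in the type of their algebras:
\[
\begin{array}{l|cccc}
 & \DAL(\mathsf{Prop}) & \DAL(\mathsf{IPL}) & \DAL(\mathsf{IAL}) & \DAL(\mathsf{INT})\\ \hline
\text{actions } \mathbf A & \text{Boolean} & \text{Boolean} & \text{Heyting} & \text{Heyting}\\
\text{formulas } \mathbf B & \text{Boolean} & \text{Heyting} & \text{Boolean} & \text{Heyting}
\end{array}
\]
With Heyting formulas, $\to$ is primitive and the propositional axioms are intuitionistic. With Heyting actions, $\aimp$ is primitive, $\bar\alpha$ is $\alpha\aimp0$, and the action axioms are the usual equations of Heyting algebras. Axioms E1, E2, D1--D3 and conditions 1--8 are unchanged. The proofs of T1 and T2 work in all four logics.

For $\DAL(\mathsf{IPL})$ we use the standard fact that a propositional formula is intuitionistically provable iff it has the value $\top$ under every assignment in every Heyting algebra~\cite{RS}.

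\begin{theorem}
In each of these four logics, a formula is a theorem iff it is valid in all algebras of the corresponding type that satisfy conditions 1--8.
\end{theorem}

\begin{proof}
\emph{Soundness.} In a Heyting algebra, $c,c'$ still agree under $d$ iff $d\le c\aiff c'$. Implication also preserves agreement, because $d\sqcap(a\aimp b)=d\sqcap((d\sqcap a)\aimp(d\sqcap b))$. So the proof of Prop.~\ref{prop:sound} applies unchanged, in both directions.

\emph{Completeness with Boolean actions.} Let the translation fix the proposition symbols. The propositional steps in the proof of Prop.~\ref{prop:nf} are intuitionistically valid. Hence, if $\varphi$ is not a theorem, then $\varphi^*$ is not provable in the underlying propositional logic. So $w(\varphi^*)\ne\top$ for some assignment $w$ in an algebra $\mathbf B$ of the appropriate type. Define $X$ and $v$ as in Prop.~\ref{prop:ind}, let $\mathbf A=2^X$, and put
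\[
\PP(a)=\bigwedge_{x\in a}w(p_x),\qquad \FF(a)=\bigwedge_{x\in a}w(f_x),\qquad \EE(a,b)=\bigwedge_{x\in a\sd b}w(p_x\land f_x).
\]
Conditions 1--3, 7, and 8 are immediate. Conditions 4 and 5 hold because $b\subseteq a\cup(a\sd b)$, and condition 6 holds by the choice of $X$. Let $h$ agree with $v$ on basic actions and with $w$ on proposition symbols. The points outside $X$ contribute only conjuncts of value $\top$ to $\varphi^*$. Therefore $h(\varphi)=w(\varphi^*)\ne\top$.

\emph{Completeness with Heyting actions.} Here \eqref{eq:dnf} is unavailable, and we use the quotient, as in~\cite{ACCF}. Identify $\alpha$ with $\beta$ when $\vdash\alpha=\beta$, and $\varphi$ with $\psi$ when $\vdash\varphi\liff\psi$. By E1, E2, and propositional reasoning, all operations are well defined on the classes. By the action axioms and the propositional axioms, the classes form algebras $\mathbf A$ and $\mathbf B$ of the required types. Conditions 1--3 are D1--D3, conditions 4 and 5 are instances of E2, and conditions 7 and 8 are T1 and T2. Both sides of condition 6 say that $\vdash\alpha=\beta$. The interpretation sending each expression to its class gives the value $\top$ only to theorems.
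\end{proof}

\section{Final Remarks}\label{sec:final}

The proof of Thm.~\ref{thm:main} shows that every non-theorem of \DAL{} over $n$ basic actions has a countermodel with at most $2^n$ points, which can be read off a truth table. It also identifies the algebra of formulas that it avoids constructing. We have $\PP(m_x)^*=p_x$ and $\FF(m_x)^*=f_x$, and two formulas are provably equivalent iff their translations are. So the formulas of \DAL{} over $n$ basic actions form, up to provable equivalence, the free Boolean algebra on the $2^{n+1}$ generators $\PP(m_x)$ and $\FF(m_x)$.

\end{document}
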